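# TAIL AND MEAN OF THE NUMBER OF STEPS OF THE MDM METHOD UNDER GAUSSIAN PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mitchell–Dem'yanov–Malozemov method is applied to the convex hull of $s\ge3$ points of the unit ball in dimension $n\ge2$, each perturbed by independent Gaussian noise of variance $\sigma^2\le1$. The mean number of steps needed to minimize the squared norm to within $\varepsilon\le1/2$ is shown to be at most $\ln^2(1/\varepsilon)$ times a polynomial in $n$, $s$ and $1/\sigma$. If $s>n$ and the method starts at the first point, this order in $\varepsilon$ is exact for every choice of the unperturbed points. In that case the probability that $k$ steps do not suffice has the exact order $k^{-1}\ln(1/\varepsilon)$ when $k$ lies between constant multiples of $\ln(1/\varepsilon)$ and $1/\varepsilon$.

**1.** Consider a system $H$ of points $z_1,\dots,z_s$ in the Euclidean space $E_n$, where $n\ge2$ and $s\ge3$. Let $L$ be their convex hull and $z^*$ the point of $L$ of least norm. Let $\Xi$ be the set of vectors $A=(\alpha_1,\dots,\alpha_s)$ of nonnegative weights with sum 1. For $v=z(A)=\sum\alpha_iz_i$ put
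$$h(A)=\|v\|^2-\|z^*\|^2,\qquad \Delta(A)=\max_{\alpha_i>0}(z_i,v)-\min_i\,(z_i,v).$$

The MDM method [1] produces vectors $A_k\in\Xi$. Write $v_k,h_k,\Delta_k$ for the corresponding values of $z,h,\Delta$. Step $k$ selects a *donor* $z'$ attaining the maximum in $\Delta_k$ and a *receiver* $z''$ attaining the minimum. It transfers from the donor to the receiver the weight
$$\theta_k=\min\{\alpha',\ \Delta_k/\|z'-z''\|^2\},$$
where $\alpha'$ is the weight of the donor. If $\Delta_k=0$, nothing is moved. We call the step *complete* if $\theta_k=\Delta_k/\|z'-z''\|^2$. Any other step with $\Delta_k>0$ empties the donor. The vector $A_0$ and all ties are chosen by arbitrary measurable rules. Let $T(\varepsilon)$ be the first $k$ with $h_k\le\varepsilon$.

Theorem 3 of [1] states that $v_k\to z^*$. Our aim is to determine the speed of this convergence when the $z_i$ are independent Gaussian vectors with centers $\bar z_i$ in the unit ball and covariance $\sigma^2\mathrm{Id}$. For $s>n$ and $A_0=(1,0,\dots,0)$ we shall prove that, for small $\varepsilon$ and large $k$,
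$$\mathsf P(h_k>\varepsilon)\asymp\frac{\ln(1/\varepsilon)}{k},\qquad \mathsf E\,T(\varepsilon)\asymp\ln^2\frac1\varepsilon,\qquad \mathsf E\,h_k\asymp\frac{\ln k}{k^2}.$$
The first relation holds for $k$ between constant multiples of $\ln(1/\varepsilon)$ and $1/\varepsilon$. The constants depend only on $n,s,\sigma$. The upper bounds hold for all $s\ge3$ and all $A_0$, and for $\sigma\le1$ their constants are polynomial in $n,s,1/\sigma$ (Theorem 1). The lower bounds follow from Theorem 2. Theorem 3 below treats the exact computation of $z^*$.

The letter $C$ denotes absolute constants, which may change from line to line.

**2.** In this section and the next, $H$ is fixed and $R$ is any number with $\|z_i\|\le R$ for all $i$. Put $|A-A'|=\frac12\sum|\alpha_i-\alpha_i'|\le1$. The positive entries of $A-A'$ occur only where $\alpha_i>0$. Hence, for $v=z(A)$,
$$(v,v-z(A'))\le\Delta(A)\,|A-A'|.\tag{1}$$
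Moreover,
$$h(A)=\|v-z^*\|^2+2(v-z^*,z^*),\tag{2}$$
and both terms on the right are nonnegative. Since $h(A)\le2(v,v-z^*)$, it follows from (1) that
$$h(A)\le2\Delta(A)\,|A-A^*|\qquad\text{if } z(A^*)=z^*.\tag{3}$$

**LEMMA 1.** *For every $k$, $\ h_k-h_{k+s}\ge(4R^2)^{-1}\min_{k\le j<k+s}\Delta_j^2$.*

*Proof.* Denote the minimum of these $\Delta_j$ by $\Delta$, and suppose that $\Delta>0$. Step $j$ lowers $h$ by $2\theta_j\Delta_j-\theta_j^2\|z'-z''\|^2\ge\theta_j\Delta$. It is therefore enough to show that the $s$ steps together move a weight of at least $\Delta/(4R^2)$. This is clear if one of them is complete.

Suppose that each step empties its donor. Then some point $a$ is the receiver at a step $j$ and the donor at a later step $l<k+s$. Indeed, otherwise the $s$ donors would have distinct indices, and the receiver of step $k$ would be one of the later donors. Let $b$ be the receiver at step $l$. Then $(a-b,v_j)\le0$ and $(a-b,v_l)\ge\Delta$, so
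$$\Delta\le2R\|v_l-v_j\|\le4R^2(\theta_j+\dots+\theta_{l-1}).\qquad∎$$

For $\eta>0$ put
$$B(\eta)=\sup\{\eta/\Delta(A)^2:\ h(A)>\eta\},$$
with $\sup\emptyset=0$. By (3), $B(\eta)\le4/\eta$.

**COROLLARY 1.** *With $\eta$ running through the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that are less than $R^2$,*
$$T(\varepsilon)\le s\sum_\eta\bigl(1+4R^2B(\eta)\bigr)\le34sR^2/\varepsilon.\tag{4}$$

*Proof.* If $h_k$ and $h_{k+s}$ both lie in $(\eta,2\eta]$, then they differ by at least $\eta/(4R^2B(\eta))$. So at most $1+4R^2B(\eta)$ multiples $k$ of $s$ have $h_k\in(\eta,2\eta]$. Since $h_0\le R^2$, this gives the first inequality. The second follows from $1+4R^2B(\eta)\le17R^2/\eta$. ∎

**3.** We now estimate $B(\eta)$ in terms of the single face of $L$ on which the boundary comes nearest to the origin.

For a nonempty index set $I$ with $m=|I|\le n$, let $p_I$ be the point of least norm in the affine hull of the $z_i$, $i\in I$. For almost every $H$ and all such $I$, these points are affinely independent, $p_I\ne0$, and $(z_j-p_I,p_I)\ne0$ for $j\notin I$. We consider only such $H$ and attach to it a *base* $(I,u,\rho)$ as follows.

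- If $0\notin L$, then $I$ is the smallest set whose points contain $z^*$ in their convex hull. We put $\rho=\|z^*\|$ and $u=z^*/\rho$.
- If $0\in L$, then $0$ is an interior point of $L$. Now $I$ indexes the $n$ vertices of a nearest facet (the first in some fixed order), $u$ is its inner unit normal, and $-\rho>0$ is its distance from the origin.

In both cases $p=p_I=\rho u$ is a convex combination of the $z_i$, $i\in I$. Also $(z_i,u)=\rho$ for $i\in I$, and
$$\gamma=\min_{j\notin I}(z_j,u)-\rho>0.$$
If $I$ contains all indices, we set $\gamma=\infty$. Let $a_i$ be the altitude of the simplex $\{z_l\}_{l\in I}$ from the vertex $z_i$. Put
$$\omega=\sum_{i\in I}\frac1{a_i}\quad(\omega=0\text{ if }m=1),\qquad\kappa=\frac{\gamma}{1+2R\omega}.$$

**LEMMA 2.** *If $\rho>0$, then $B(\eta)\le8\omega^2+8\min\{1/\eta,\ \eta/(\kappa\rho)^2\}$. If $\rho<0$, then $B(\eta)\le36/\max\{|\rho|,\kappa\}^2$.*

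*Proof.* Let $A^\circ$ be the weight vector of $p$ supported on $I$, and let $v=z(A)$. We first show that
$$|A-A^\circ|\le\omega\|v-p\|+(v-p,u)/\kappa.\tag{5}$$
The total weight $q$ of $A$ outside $I$ is at most $(v-p,u)/\gamma$. Remove this weight and add $qA^\circ$, obtaining $A'$. Then $|A-A'|=q$ and $\|z(A')-v\|\le2Rq$. For numbers $\xi_l$, $l\in I$, with zero sum we have $|\xi_i|a_i\le\|\sum\xi_lz_l\|$. Therefore $|A'-A^\circ|\le\omega(\|v-p\|+2Rq)$, and (5) follows.

Let $\rho>0$ and $h=h(A)>\eta$. By (2), $\|v-p\|\le\sqrt h$ and $(v-p,u)\le h/\rho$. Thus $|A-A^\circ|\le\omega\sqrt h+\min\{1,h/(\kappa\rho)\}$, and (3) gives
$$\frac1{\Delta(A)}\le\frac{2\omega}{\sqrt\eta}+2\min\Bigl\{\frac1\eta,\frac1{\kappa\rho}\Bigr\}.$$
The first assertion follows on squaring.

Let $\rho=-r<0$ and $v\ne0$. The point $v'=-rv/\|v\|$ belongs to $L$; write $v'=z(A'')$. Here $\gamma\le2R$, so $\omega\le1/\kappa$. Applying (5) to $A$ and to $A''$, we obtain
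$$|A-A''|\le\frac2\kappa\bigl(\|v-p\|+\|v'-p\|\bigr)\le\frac{6(\|v\|+r)}\kappa.$$
By (1), $\|v\|(\|v\|+r)\le\Delta(A)|A-A''|$. Since also $|A-A''|\le1$, we get $\Delta(A)\ge\|v\|\max\{r,\kappa/6\}$. It remains to note that $h(A)=\|v\|^2$. ∎

For $0<\varepsilon\le R^2$ put $\lambda=\ln(eR^2/\varepsilon)$ and
$$X=\begin{cases}\lambda+R^2\lambda\omega^2+R^2\min\{1/\varepsilon,\ 1/(\kappa\rho)\},&\rho>0,\\ \lambda+R^2\lambda/\max\{|\rho|,\kappa\}^2,&\rho<0.\end{cases}$$

**COROLLARY 2.** $T(\varepsilon)\le CsX$.

*Proof.* The sum in (4) has at most $2\lambda$ terms. For every $y>0$, summing two geometric progressions gives $\sum_\eta\min\{1/\eta,\eta/y^2\}\le\min\{2/\varepsilon,4/y\}$. Now apply Lemma 2. ∎

**4.** Separate estimates for $\rho$ and $\kappa$ would not give the required tail for $X$. We therefore study their joint distribution, using coordinates adapted to the base.

Let $1\le m\le n$. For a unit vector $u$, vectors $w_1,\dots,w_{m-1}\in u^\perp$ and numbers $\alpha_1,\dots,\alpha_{m-1}$, put
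$$w_m=0,\qquad\alpha_m=1-\sum_{l<m}\alpha_l,\qquad y_i=w_i-\sum_{l<m}\alpha_lw_l,\qquad z_i=\rho u+y_i.$$
Then $\sum\alpha_iy_i=0$, and $\rho u=\sum\alpha_iz_i$ is the point of least norm in the affine hull of the $z_i$. Let $V$ be the volume of the parallelepiped spanned by $w_1,\dots,w_{m-1}$, with $V=1$ if $m=1$.

**LEMMA 3.** *For every measurable $G\ge0$,*
$$\int G\,dz_1\cdots dz_m=\int_{\|u\|=1}du\int_0^\infty\rho^{n-m}d\rho\int d\alpha\int_{(u^\perp)^{m-1}}G\,V^2\,dw.$$
*If $m=n$, the range $\rho>0$ may be replaced by $\rho<0$.*

*Proof.* Put $w_i=z_i-z_m$, and write $z_m=p-\sum_{l<m}\alpha_lw_l$ with $p$ in the subspace $w^\perp$ orthogonal to all the $w_l$. The volume element becomes $V\,dw\,d\alpha\,dp$. In polar coordinates on $w^\perp$ we have $dp=\rho^{n-m}d\rho\,du$. It remains to use the identity
$$\int dw\int_{u\in w^\perp,\ \|u\|=1}F\,du=\int_{\|u\|=1}du\int_{(u^\perp)^{m-1}}FV\,dw.$$
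It suffices to check this for continuous $F$ with compact support in $\{V>0\}$. Integrate $t^{1-m}FV$ over the pairs $(w,u)$ with $|(w_l,u)|\le t/2$ for all $l<m$, and let $t\to0$. Integrating first in $w$ gives the right side. Integrating first in $u$ gives the left side, because the map $u\mapsto((w_l,u))_{l<m}$ on the sphere has Jacobian $V$ at points of $w^\perp$. The last assertion follows on replacing $u$ by $-u$. ∎

In the next two lemmas the centers $\bar z_i$ are arbitrary points of $E_n$. The number $R>0$ in the definitions of $\kappa$ and $X$ is fixed and need not bound the $z_i$. Put
$$\Lambda=6n\ln^{3/2}s/\sigma,\qquad K=\Lambda^2(1+Rn/\sigma),$$
and let $\mathcal G$ be the event $\rho\ge-1/\Lambda$.

**LEMMA 4.** *For $0<x\le\infty$ and $y>0$,*
$$\mathsf E(\omega^2\mathbf 1_{\mathcal G})\le Cn^2/\sigma^2,\qquad\mathsf P(\mathcal G,\ |\rho|\le x)\le C\Lambda x,$$
$$\mathsf P(\mathcal G,\ |\rho|\le x,\ \kappa\le y)\le CK\min\{x,1/\Lambda\}\,y.$$

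*Proof.* (a) *Factorization.* Let $\varphi$ be the standard normal density and $\Psi(x)=\int_x^\infty\varphi$. Fix $I$ and $u$, and put $b_i=(\bar z_i,u)$ and
$$g(\rho)=\prod_{i\in I}\frac1\sigma\varphi\Bigl(\frac{\rho-b_i}\sigma\Bigr),\qquad Q(\rho)=\prod_{j\notin I}\Psi\Bigl(\frac{\rho-b_j}\sigma\Bigr),\qquad\tilde Q=Q+s^{-n}.$$
Put $f(\rho)=\rho^{n-m}g(\rho)$, except that $f(\rho)=0$ when $m<n$ and $\rho\le0$.

In the coordinates of Lemma 3, the density of $(z_i)_{i\in I}$ is the product of $g(\rho)$ and the Gaussian densities of the $y_i$ in $u^\perp$. Let $\pi_{I,u}$ be the measure on pairs $(\alpha,w)$, with all $\alpha_i\ge0$, whose density is $V^2$ times the latter product. This measure does not depend on $\rho$, and $\omega$ is a function of $w$ alone. For a function $F$ of $(I,u)$ write
$$\langle F\rangle=\sum_I\int_{\|u\|=1}F\,|\pi_{I,u}|\,du,$$
where $|\pi_{I,u}|$ is the total mass. The sum has at most $s^n$ terms.

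The probability that the points outside $I$ all satisfy $(z_j,u)>\rho$ is $Q(\rho)$. Hence the law of the base and its coordinates is bounded above by
$$f(\rho)Q(\rho)\,d\rho\,d\pi_{I,u}\,du.\tag{6}$$
For $\rho>0$ there is equality, because then $\rho u$ is necessarily $z^*$ and $I$ is determined. If we also require $\gamma\le t$, the factor $Q(\rho)$ is replaced by $Q(\rho)-Q(\rho+t)$. In particular,
$$\Bigl\langle\int_0^\infty fQ\Bigr\rangle\le1.\tag{7}$$

Put $S_I=\sum_{i\in I}(z_i-\bar z_i)$. Then $g'(\rho)/g(\rho)=-(S_I,u)/\sigma^2$. By Lemma 3, every nondecreasing function $\psi\ge0$ satisfies
$$\Bigl\langle\int_{-\infty}^\infty f\,\psi(|g'/g|)\Bigr\rangle\le2\sum_I\mathsf E\,\psi(\|S_I\|/\sigma^2).$$
We use this for $\psi=1$ and for $\psi(x)=(x-\Lambda)_+$. The norm $\chi$ of a standard Gaussian vector in $E_n$ satisfies $\mathsf P(\chi>t)\le2^{n/2}e^{-t^2/4}$. So $\mathsf E(\chi-t_0)_+\le s^{-n}t_0$ for $t_0=6\sqrt n\ln^{3/2}s$. Since $\|S_I\|$ is distributed as $\sigma\sqrt m\,\chi$ and $\Lambda=\sqrt n\,t_0/\sigma$, we obtain, using (7) in the first inequality,
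$$\Bigl\langle\int_0^\infty f\tilde Q\Bigr\rangle\le3,\qquad\Bigl\langle\int_{-\infty}^\infty f\,(|g'/g|-\Lambda)_+\Bigr\rangle\le2\Lambda.\tag{8}$$

(b) *The gap.* We claim that
$$|Q'|\le\Lambda\tilde Q.\tag{9}$$
Let $\ell=-\ln\Psi$ and $x_0=\sqrt{2\ln s}$. We use the standard bounds $\varphi(x)/(x+1)\le\Psi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. They give
$$\begin{aligned}
\ell'(x)&\le x+1\le2\ell(x)&&\text{for }x\ge0,\\
\ell'(x)&\le2\varphi(x)\le2(x_0+1)\Psi(|x|)\le2(x_0+1)\ell(x)&&\text{for }-x_0\le x\le0,\\
\ell'(x)&\le2\varphi(x_0)\le1/s&&\text{for }x\le-x_0.
\end{aligned}$$
Thus $\ell'\le5\sqrt{\ln s}\,\ell+1/s$ everywhere. Summing over $j\notin I$, we find
$$\sigma|Q'|\le Q\bigl(5\sqrt{\ln s}\,\ln(1/Q)+1\bigr).$$
Since $Q\ln(1/Q)\le Qn\ln s+s^{-n}$, this proves (9).

(c) *The distance.* Put $\psi_0=(|g'/g|-\Lambda)_+$. By (9) and $\tilde Q\le2$,
$$-(g\tilde Q)'\le2\Lambda g\tilde Q+2g\psi_0.$$
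For $\rho_0\ge0$, integrate this over $\rho>\rho_0$ and use $\rho_0^{n-m}\le\rho^{n-m}$. This gives
$$(f\tilde Q)(\rho_0)\le\int_0^\infty(2\Lambda f\tilde Q+2f\psi_0).$$
For $-1/\Lambda\le\rho_0<0$ only the case $m=n$, $f=g$ matters. On $[\rho_0,0]$ we have $-(e^{2\Lambda\rho}f\tilde Q)'\le2f\psi_0$, so
$$e^{-2}(f\tilde Q)(\rho_0)\le(f\tilde Q)(0)+2\int_{\rho_0}^0f\psi_0.$$
By (8), the function $F(\rho)=\langle f(\rho)\tilde Q(\rho)\rangle$ therefore satisfies
$$F(\rho)\le10e^2\Lambda\quad(\rho\ge-1/\Lambda),\qquad\int_{-1/\Lambda}^\infty F\le C.\tag{10}$$

(d) *The altitudes.* We claim that
$$\int\omega^2\,d\pi_{I,u}\le\frac{2n^2}{\sigma^2}\,|\pi_{I,u}|.\tag{11}$$
Let $m\ge2$, and fix $\alpha$ and $i\in I$. The map $w\mapsto(y_l)$ is a linear bijection onto the subspace $\sum\alpha_ly_l=0$ of $(u^\perp)^m$. Divide this subspace into the parallel flats $\{(y_l+c_lt)_l:\ t\in u^\perp\}$, where $c_i=1-\alpha_i$ and $c_l=-\alpha_i$ for $l\ne i$.

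On each flat, the Gaussian factor of $\pi_{I,u}$ is proportional to a Gaussian density in $t$ with covariance $\sigma^2\mathrm{Id}/\sum c_l^2$. The face opposite to the $i$th vertex is only translated, while this vertex moves by $t$ relative to it. Hence $V/a_i$ is constant on the flat. Also, $a_i$ is the norm of the projection of $t+\text{const}$ onto a subspace of $u^\perp$ of dimension $n-m+1\ge1$. So the Gaussian mean of $a_i^2$ is at least $\sigma^2/\sum c_l^2$.

It follows that the mean of $a_i^{-2}$ on the flat, taken with the additional weight $V^2$, is at most
$$\sigma^{-2}\sum c_l^2\le\sigma^{-2}\bigl(1+(m-1)\alpha_i\bigr).$$
Summing over $i$ and using $\omega^2\le m\sum a_i^{-2}$ gives (11).

(e) The first two assertions follow from (6), (10) and (11). For the third, note that $\kappa\le y$ means $\gamma\le y(1+2R\omega)$. By (9) and the monotonicity of $\tilde Q$,
$$Q(\rho)-Q(\rho+y(1+2R\omega))\le\Lambda y(1+2R\omega)\tilde Q(\rho).$$
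By (11) and the Cauchy–Schwarz inequality, the probability in question is at most $C\Lambda y(1+Rn/\sigma)$ times the integral of $F$ over $\{\rho\ge-1/\Lambda,\ |\rho|\le x\}$. By (10), this integral is at most $C\min\{\Lambda x,1\}$. ∎

**5.** We can now prove the upper bounds.

**LEMMA 5.** *If $R\ge\sigma$, $0<\varepsilon\le R^2$ and $t>0$, then $\mathsf P(X>t)\le C(nR\ln s/\sigma)^3\lambda/t$.*

*Proof.* We have $1\le R^2\Lambda^2\le R^2K\le C(nR\ln s/\sigma)^3$. So it suffices to obtain the bound $CR^2K\lambda/t$, and we may assume $t>3R^2K\lambda$. Outside $\mathcal G$ we have $X\le2R^2K\lambda<t$. Thus $X>t$ implies $\mathcal G$, and one of the nonconstant terms of $X$ exceeds $t/3$. Put $y=3R^2/t$. One of the following must hold:

(i) $\omega^2>1/(\lambda y)$;

(ii) $|\rho|$ and $\kappa$ are both less than $\sqrt{\lambda y}$;

(iii) $y>\varepsilon$, $\rho>0$ and $\kappa\rho<y$.

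By Lemma 4, cases (i) and (ii) have probability at most $CK\lambda y$. In case (iii), the range $\rho\le\Lambda y$ contributes at most $C\Lambda^2y$. In the range $\rho\ge1/\Lambda$ we have $\kappa\le\Lambda y$, so it contributes at most $CKy$. Since $1/(\Lambda^2y)\le R^2/\varepsilon$, the remaining range is covered by at most $2\lambda$ intervals $x/2<\rho\le x$. On each of them $\kappa\le2y/x$, so each contributes at most $CKy$. ∎

From now on $\|\bar z_i\|\le1$ for all $i$, and $\sigma>0$ is arbitrary. Put
$$D=1+\sigma\sqrt{n+\ln s},\qquad\Gamma=s\,(nD\ln s/\sigma)^3.$$

**THEOREM 1.** *Let $n\ge2$ and $s\ge3$. For any initial vector and any rule for ties, and for all $k\ge1$ and $0<\varepsilon\le D^2$,*
$$\mathsf P(h_k>\varepsilon)\le\frac{C\Gamma}k\ln\frac{eD^2}\varepsilon,\qquad\mathsf E\,T(\varepsilon)\le C\Gamma\ln^2\frac{eD^2}\varepsilon,\qquad\mathsf E\,h_k\le CsD^2\Gamma\,\frac{\ln(ek)}{k^2}.$$

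*Proof.* For $j\ge0$ put $t_j=2^{j+1}\sqrt{n+\ln s}$ and $R_j=1+\sigma t_j$, so that $D\le R_j\le2^{j+1}D$. Let $\mathcal E_j$ be the event that $j$ is the least index with $\max_i\|z_i-\bar z_i\|\le\sigma t_j$. Let $X_j$ be the quantity $X$ formed with $R=R_j$. On $\mathcal E_j$, Corollary 2 shows that $h_k>\varepsilon$ implies $CsX_j>k$.

If $j\ge1$, then on $\mathcal E_j$ some $i$ has $\|z_i-\bar z_i\|>\sigma t_{j-1}$. In that region the density of $z_i$ is at most $2^{n/2}e^{-t_{j-1}^2/4}$ times the Gaussian density with the same center and variance $2\sigma^2$. The latter is a mixture of Gaussian densities with variance $\sigma^2$, and Lemma 5 holds for all centers. Furthermore,
$$s\,2^{n/2}e^{-t_{j-1}^2/4}\le q_j:=\exp(1-4^{j-1}).$$
With $q_0=1$, we obtain for all $j\ge0$ and $0<\varepsilon\le R_j^2$
$$\mathsf P(\mathcal E_j,\ h_k>\varepsilon)\le C\,8^jq_j\,\frac\Gamma k\ln\frac{eR_j^2}\varepsilon.\tag{12}$$
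Summation over $j$ gives the first estimate.

By (4), the left side of (12) vanishes if $k\varepsilon>34sR_j^2$. It also vanishes if $\varepsilon>R_j^2$. Now
$$\mathsf E\,T(\varepsilon)\le s+\sum_{k\ge s}\mathsf P(h_k>\varepsilon),$$
and the sum of $1/k$ over $s\le k\le34sR_j^2/\varepsilon$ is at most $C\ln(eR_j^2/\varepsilon)$. This gives the second estimate.

Finally, integrate (12) over $0<\varepsilon\le R_j^2\min\{1,34s/k\}$. The result is at most $C\,32^jq_j\,sD^2\Gamma k^{-2}\ln(ek)$. Summation over $j$ gives the third estimate. ∎

**6.** Let $s>n$. We shall show that the orders in $k$ and $\varepsilon$ in Theorem 1 are exact. The slow systems are those in which the method starts at the apex of a nearly flat simplex.

Let $e_n$ be the last coordinate vector. Put $z_1^0=0$, and put $z_j^0=e_n$ for $j>n+1$. Let $z_2^0,\dots,z_{n+1}^0$ be the vertices of a regular simplex inscribed in the unit sphere of $e_n^\perp$. Let $\mathcal N$ be the set of systems $H$ with $\|z_i-z_i^0\|\le c_0$ for all $i$, where $c_0>0$ is a small constant depending only on $n$.

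In this section, for $H\in\mathcal N$, the letter $u$ denotes the unit normal to the hyperplane through $z_2,\dots,z_{n+1}$ with $(u,e_n)>0$. We put
$$\rho=(z_2,u),\qquad w=(z_1,u)-\rho.$$

**LEMMA 6.** *There are $c_0>0$ and $M\ge1$, depending only on $n$, with the following property. Let $H\in\mathcal N$, $w>0$, $\rho\ge-w/2$ and $A_0=(1,0,\dots,0)$. Then $Mw^2\le1/2$ and $z^*=\max\{\rho,0\}\,u$. For any rule for ties and all $k$, the vector $A_k$ is supported on the first $n+1$ indices, and*
$$(v_k,u)\ge(\rho+3w/4)(1-Mw^2)^k.$$

*Proof.* Put $b=1/(2n)$, $\mu=24/b$ and $M=2(\mu+2)^2$. Choose $c_0$ so small that the following hold on $\mathcal N$.

- The convex hull of the projections of $z_2,\dots,z_{n+1}$ onto $u^\perp$ contains the ball of radius $b$ about the origin of $u^\perp$.
- The projections of all other points have norm at most $1/(4\mu)<b$.
- $(z_j,u)\ge1/2>\rho$ for $j>n+1$, and $Mw^2\le1/2$.
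- The distances between the first $n+1$ points lie in $[1/2,3]$.

If $\rho\ge0$, then $\rho u\in L$ and $(z_i,u)\ge\rho$ for all $i$, so $z^*=\rho u$. If $\rho<0$, give $z_1$ the weight $-\rho/w\le1/2$. The remaining weight can be distributed over $z_2,\dots,z_{n+1}$ so as to cancel the projection onto $u^\perp$. Thus $z^*=0$.

For $v=x+yu$ with $x\perp u$, put $\Phi(v)=y-\mu w\|x\|$. Then $\Phi(v_0)\ge\rho+3w/4>0$. Suppose that the current point $v$ is supported on the first $n+1$ indices and that $\Phi(v)>0$. It suffices to show that the next point $v^+=x^++y^+u$ is also so supported and that $\Phi(v^+)\ge(1-Mw^2)\Phi(v)$.

We have $y>0$ and $y\ge\rho$. One of $z_2,\dots,z_{n+1}$ satisfies $(z_i,v)\le\rho y-b\|x\|$, whereas $(z_j,v)\ge y/2-b\|x\|$ for $j>n+1$. So the receiver is among the first $n+1$ points. The donor satisfies $(z',v)\ge\|v\|^2\ge\rho y$. Hence $\Delta\ge b\|x\|$ at this step.

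We may assume $\Delta>0$. Let $d$ be the unit vector from the donor to the receiver, and put $q=-(v,d)=\Delta/\|z'-z''\|$. Then
$$|(d,u)|\le2w,\qquad b\|x\|/3\le q\le\|x\|+2wy.$$
Moreover, $v^+=v+td$ with $0\le t\le q$. Since $(x,d)\le-q+2wy$, it follows that
$$y^+\ge y-2wt,\qquad\|x^+\|^2\le\|x\|^2-tq+4twy.$$

If $\|x\|\ge\mu wy$, then $q\ge8wy$, and so $\|x^+\|^2\le\|x\|^2-tb\|x\|/6$. Hence $\|x^+\|\le\|x\|-tb/12$, which gives $\Phi(v^+)\ge\Phi(v)$.

If $\|x\|<\mu wy$, then $t\le(\mu+2)wy$ and $\Phi(v)\ge(1-\mu^2w^2)y\ge y/2$. Therefore
$$\Phi(v^+)\ge\Phi(v)-(\mu+2)wt\ge(1-Mw^2)\Phi(v).\qquad∎$$

**THEOREM 2.** *Let $s>n\ge2$ and $A_0=(1,0,\dots,0)$, with any rule for ties. There are $\sigma_0,c>0$, depending only on $n$, such that*
$$\mathsf P(h_k>\varepsilon)\ge\frac\beta k\ln\frac{\tau^2}\varepsilon\qquad\text{for }\ 0<\varepsilon\le\frac{\tau^2}e,\quad\frac1{\tau^2}\ln\frac{\tau^2}\varepsilon\le k\le\frac c\varepsilon,$$
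*in each of the following cases:*

(a) *the centers are $z_i^0$ and $\sigma\le\sigma_0$, with $\tau=\sigma$ and $\beta=\beta_0(n,s)/\sigma^2>0$;*

(b) *the centers are any points of the unit ball and $\sigma>0$ is arbitrary, with $\tau=\sigma_0$ and $\beta=\beta(n,s,\sigma)>0$.*

*Proof.* We first show that, with a number $\beta'$ of the form stated for $\beta$,
$$\mathsf P(H\in\mathcal N,\ (\rho,w)\in U)\ge\beta'\operatorname{area}U\tag{13}$$
for all measurable $U\subset[-\tau,\tau]\times(0,\tau]$.

Consider case (a), and write $z_i=x_i+y_ie_n$ with $x_i\perp e_n$. With a positive probability depending only on $n$ and $s$, all the $x_i$, and the $y_j$ with $j>n+1$, lie within $\sigma$ of their means. Fix such values. Let $y=(\xi,x)+a$ be the equation of the hyperplane through $z_2,\dots,z_{n+1}$, and put $a'=y_1-(\xi,x_1)-a$.

For small $\sigma_0$, the linear map $(y_1,\dots,y_{n+1})\mapsto(\xi,a,a')$ and its inverse have norms bounded in terms of $n$. So on the set $\|\xi\|\le\sigma$, $|a|\le2\sigma$, $|a'|\le2\sigma$, the density of $(\xi,a,a')$ is at least $c(n)\sigma^{-n-1}$. On this set $H\in\mathcal N$, again if $\sigma_0$ is small. Since
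$$(\rho,w)=(a,a')/\sqrt{1+\|\xi\|^2},$$
integration over $\xi$ gives (13).

In case (b), the density of $H$ on the bounded set $\mathcal N$ is at least a constant $c(n,s,\sigma)>0$ times its density in case (a) with $\sigma=\sigma_0$. So (13) holds here too.

We apply (13) to two disjoint sets. Note that $k\tau^2\ge1$. Put $\eta=1/(8Mk)$ and
$$U_1=\{\sqrt\eta\le\rho\le\tau,\ \ \eta/2\le\rho w\le\eta\}.$$
Its area is $\frac\eta4\ln(\tau^2/\eta)\ge\frac\eta4\ln(k\tau^2)$. On $U_1$ we have $w\le\rho$. By Lemma 6, for all $l\le k$,
$$(v_l,u)\ge\rho+3w/4-2\rho Mw^2k\ge\rho+w/2.\tag{14}$$
Hence $h_k\ge\rho w\ge1/(16Mk)$, which exceeds $\varepsilon$ if $c$ is small.

Next put $W^2=\eta\ln(1/(k\varepsilon))$. For $c\le1/e$, the assumptions on $k$ give $\eta\le W^2\le\tau^2$. The set
$$U_2=\{W/2\le w\le W,\ \ -w/2\le\rho<0\}$$
has area $3W^2/16$. On $U_2$ we have $z^*=0$. Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$, Lemma 6 gives
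$$h_k\ge\frac{W^2}{64}e^{-4MW^2k}\ge\frac{\sqrt{k\varepsilon}}{512Mk}.$$
This also exceeds $\varepsilon$ if $c$ is small.

The two areas add up to at least
$$\frac{3\eta}{16}\Bigl(\ln(k\tau^2)+\ln\frac1{k\varepsilon}\Bigr)=\frac3{128Mk}\ln\frac{\tau^2}\varepsilon.\qquad∎$$

**COROLLARY 3.** *Let $s>n\ge2$ and $A_0=(1,0,\dots,0)$. For all centers in the unit ball and all $\sigma>0$,*
$$\mathsf E\,T(\varepsilon)\asymp\ln^2(1/\varepsilon)\quad(\varepsilon\to0),\qquad\mathsf E\,h_k\asymp k^{-2}\ln k\quad(k\to\infty),$$
*with constants depending only on $n,s,\sigma$. For the centers $z_i^0$, $\sigma\le\sigma_0$ and sufficiently small $\varepsilon/\sigma^2$,*
$$\mathsf E\,T(\varepsilon)\ge c(n,s)\,\sigma^{-2}\ln^2(\sigma^2/\varepsilon),\qquad c(n,s)>0.$$

*Proof.* The upper bounds are in Theorem 1. For the lower bounds on $\mathsf E\,T(\varepsilon)$, sum the inequality of Theorem 2 over the admissible $k$. The sum of their reciprocals is at least $\frac12\ln(\tau^2/\varepsilon)$ when $\varepsilon/\tau^2$ is small. For the lower bound on $\mathsf E\,h_k$, use $\mathsf E\,h_k\ge\varepsilon\,\mathsf P(h_k>\varepsilon)$ with $\varepsilon=c/k$. ∎

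**7.** Let $\tilde v_k$ be the point of least norm in the affine hull of the points that have positive weight in $A_k$. It is found by solving one linear system. By Theorem 7 of [1], $\tilde v_k=z^*$ for infinitely many $k$. The next theorem shows how long one has to wait for this.

**THEOREM 3.** *Under the assumptions of Theorem 1, for all $k\ge1$,*
$$\mathsf P(\tilde v_l\ne z^*\text{ for some }l\ge k)\le\frac{C\Gamma}k\Bigl(n\ln s+\ln\frac{kD}\sigma\Bigr).$$
*If $s>n$ and $A_0=(1,0,\dots,0)$, then for all sufficiently large $k$,*
$$\mathsf P(\tilde v_l\ne z^*\text{ for all }l\le k)\ge c(n,s,\sigma)\,\frac{\ln k}k,\qquad c(n,s,\sigma)>0.$$
*In that case the first index $l$ with $\tilde v_l=z^*$ has infinite mean.*

*Proof.* For the upper bound we may assume $k\ge2s$. Put
$$t=\sigma s^{-2n-1}/k,\qquad R=1+2\sigma\sqrt{n+\ln(sk)},\qquad\varepsilon=t^4/(64R^2).$$
With probability at least $1-1/k$, all the $\|z_i\|$ are at most $R$.

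Let $1\le|I|\le n$. The centroid of the $z_i$, $i\in I$, is independent of their differences and has covariance $\sigma^2\mathrm{Id}/|I|$. Projecting it onto a direction orthogonal to the differences, we get $\mathsf P(\|p_I\|\le t)\le t\sqrt n/\sigma$. A point $z_j$, $j\notin I$, lies within $t$ of the hyperplane through $p_I$ orthogonal to $p_I$ with probability at most $t/\sigma$. Hence, with probability at least $1-1/k$,
$$|(z_j-p_I,p_I)|>t^2\qquad\text{for all such }I\text{ and all }j\notin I.\tag{15}$$

We have $\ln(eD^2/\varepsilon)\le C(n\ln s+\ln(kD/\sigma))$. By Theorem 1, it therefore suffices to show that $\max\|z_i\|\le R$, (15) and $h_{k-s}\le\varepsilon$ together imply $\tilde v_l=z^*$ for all $l\ge k$.

Let $l\ge k-s$, and let $v$ be the point of least norm in the convex hull of the points with positive weight in $A_l$. Suppose that $v\ne z^*$. Then $v\neq 0$, so $v=p_I$ for some $I$ with $|I|\le n$. Also $\delta=(v-z_j,v)>0$ for some $j$, necessarily outside $I$, and so $t^2<\delta\le2R^2$. The point $v+\delta(z_j-v)/(4R^2)$ of $L$ has squared norm at most $\|v\|^2-\delta^2/(4R^2)$. Thus $h_l>t^4/(4R^2)>\varepsilon$, a contradiction. Hence $v=z^*$. If $z^*=0$, this already gives $\tilde v_l=z^*$.

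Let $z^*\ne0$, and let $I$ be the index set of the base. For $l\ge k-s$ we have $\|v_l-z^*\|\le t^2/(8R)$ by (2). So (15) gives
$$(z_j-z_i,v_l)>3t^2/4\qquad(i\in I,\ j\notin I).$$
Every receiver thus has its index in $I$. As long as some weight lies outside $I$, the donor is outside $I$ and $\Delta_l>3t^2/4$. Such a step cannot be complete, since it would lower $h$ by more than $\varepsilon$. It therefore empties its donor.

Consequently, for $l\ge k$ all the weight lies on $I$. The affine hull defining $\tilde v_l$ then contains $z^*$ and lies in the hyperplane through $z^*$ orthogonal to $z^*$. Hence $\tilde v_l=z^*$.

For the lower bound, use the set $U_1$ from the proof of Theorem 2, case (b). By (14), the point $z_1$ has positive weight in $A_l$ for all $l\le k$. The equality $\tilde v_l=z^*$ would then force $(z_1-z^*,z^*)=0$, whereas this scalar product equals $\rho w>0$. It remains to apply (13). The last assertion follows by summing over $k$. ∎

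**8.** Linear convergence of the MDM method on a fixed polyhedron was proved by López and Dorronsoro [2]. Lacoste-Julien and Jaggi [3], who treat it as the pairwise Frank–Wolfe method, gave a global linear rate in terms of the pyramidal width of $L$; see also [4].

The closest earlier work is that of Rademacher and Shu [5]. They proved that the width of a Gaussian-perturbed simplex is at least inverse polynomial with high probability. Even for simplices, their estimate leads to a tail of order $k^{-1/2}$ for the number of steps, which is too heavy to give a mean polylogarithmic in $1/\varepsilon$. They also proved that the pyramidal width of a Gaussian polyhedron with $s$ proportional to $n$ is exponentially small with constant probability, and they suggested that a more local analysis might still give polynomial bounds. Bounds holding with high probability were obtained in [6] for the constant in a sublinear estimate for the Frank–Wolfe method, and in [7] for gradient methods in matrix games. We know of no earlier two-sided estimate for the tail or the mean of the number of MDM steps.

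Several ideas used above come from elsewhere. The Gaussian model is that of Spielman and Teng [8]. The use of slacks and altitudes at the optimal face follows [7], [9] and, for Frank–Wolfe methods, [10]. Lemma 3 is a formula of Blaschke–Petkantschin type [11]. Changes of variables of this kind, together with bounds on logarithmic derivatives of densities, are standard in the smoothed analysis of the simplex method [8], [12]. Lemma 1 is auxiliary, and the grouping of short steps in it is close to that of Rinaldi and Zeffiro [13], who modify the method.

The exact dependence on $\sigma$ is not determined here. For the worst centers, the exponent of $1/\sigma$ in the mean number of steps lies between 2 (Corollary 3) and 3 (Theorem 1).
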